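# Generalized Vector Equilibrium Problems on Weakly Compact Sets without Weak Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove existence theorems for generalized vector equilibrium problems on weakly compact convex subsets of Banach spaces, with all continuity assumptions made in the norm topology. The mappings must be defined on a convex set whose interior meets the feasible set. For a constant ordering cone, it suffices that the mapping be pseudomonotone or quasimonotone, hemicontinuous in its first argument, and upper semicontinuous and suitably quasiconvex in its second. Moving cones and an auxiliary mapping are admitted under a ray condition, which cannot be omitted. For quasimonotone vector variational inequalities with upper semicontinuous compact-valued operators, no interior point is needed.

*Key Words:* generalized vector equilibrium problem; quasimonotone mapping; weak compactness; variational principles; multivalued mappings.

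## 1. INTRODUCTION

Given a convex set $K$ and a function $f\colon K\times K\to\mathbb R$, the equilibrium problem asks for $\bar x\in K$ with $f(\bar x,y)\ge0$ for all $y\in K$. See [1] for its applications and [2] for its vector form.

We study the multivalued form. Throughout, $X$ is a real Banach space, $K\subseteq\Omega$ are nonempty convex subsets of $X$, $Y$ is a Hausdorff topological vector space, and $\Pi(Y)$ is the family of nonempty subsets of $Y$. Let $F\colon\Omega\times\Omega\to\Pi(Y)$. For $x\in\Omega$, let $C(x)\ne Y$ be a closed convex cone with nonempty interior. The *generalized vector equilibrium problem* (GVEP) asks for

$$\bar x\in K\quad\text{such that}\quad F(\bar x,y)\not\subseteq-\operatorname{int}C(\bar x)\qquad\forall y\in K .$$

Its solution set is written $K^*_{F,C}$.

Konnov and Yao [3, Theorem 3.1] solved GVEP under pseudomonotonicity, convexity and hemicontinuity assumptions. They also require the sets

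$$\{x\in K\mid F(y,x)\subseteq\operatorname{int}C(x)\}\tag{1}$$

to be open in a topology for which $K$ is compact. For a ball in a Hilbert space, one therefore assumes weak openness. In scalar quasiconvex problems, this follows from norm openness because the complements of the sets (1) are convex. In vector problems it fails even for $F(x,y)=\{y-x\}$ (Example 3.1).

The later results known to us, such as [4–7], retain a closedness or continuity assumption in the topology of compactness. For vector variational inequalities, one usually assumes that the operator has completely continuous values, that the complement of $-\operatorname{int}C(x)$ has a weakly closed graph, or that a scalarization is generalized monotone [8–10]. A weak continuity assumption also occurs in the related solvability theorem of Rieger and Weth [11].

Our aim is to replace weak openness by norm openness. In exchange, we assume that $K$ meets $\operatorname{int}\Omega$, as happens if $\Omega=X$ or if $K$ has an interior point, and that the strict lower level sets are norm open as well. In the general setting of [3] we also need a ray condition (Theorem 3.1). For one mapping and a constant cone, that condition follows from the other assumptions, and quasimonotone mappings are covered too (Theorem 3.3).

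## 2. PRELIMINARIES

Topological terms in $X$ refer to the norm unless we say "weak". We write $(x,y)$ for the open segment between $x$ and $y$. Let $G,D$ be a second pair of the same kind as $F,C$. Put

$$F^-(x)=\{y\in\Omega\mid F(x,y)\subseteq-\operatorname{int}C(x)\},\qquad F^+(y)=\{x\in\Omega\mid F(y,x)\subseteq\operatorname{int}C(x)\},$$

and define $G^-(x)$ in the same way from $G$ and $D$. Thus $x\in K$ solves GVEP exactly when $K\cap F^-(x)=\emptyset$.

**DEFINITION 2.1.**

(i) $F$ has the *Minty property* if, whenever $x\in K$ and $y\in F^-(x)$, we have $x\in F^+(x+t(y-x))$ for all sufficiently small $t>0$.

(ii) $G$ is *almost $F_{(C,D)}$-pseudomonotone* if $y\in\Omega$ and $x\in K\cap F^+(y)$ imply $y\in\operatorname{cl}G^-(x)$.

(iii) $G$ has the *ray property* if $x,z\in K$, $y\in G^-(z)$ and $z\in(x,y)$ imply $z\in\operatorname{cl}G^-(x)$.

*Remark 2.1.* The proof of [3, Lemma 2.1] yields (i) from the hemicontinuity, explicit quasiconvexity and diagonal assumptions made there. Without the closure, (ii) is the $F_{(C,D)}$-pseudomonotonicity of [3].

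We use the following assumptions.

**(A1)** $K\cap\operatorname{int}\Omega\ne\emptyset$, and $F^-(x)$, $G^-(x)$, $F^+(y)$ are open in $\Omega$ for all $x\in K$, $y\in\Omega$.

**(A2)** $G^-(x)$ is convex and $x\notin G^-(x)$ for all $x\in K$.

**(A3)** $F$ has the Minty property, and $G$ is almost $F_{(C,D)}$-pseudomonotone.

**(A4)** $G$ has the ray property.

An unsolvable problem will give rise to the following object.

**DEFINITION 2.2.** A mapping $N\colon K\to2^X$ is a *descent field* on $K$ if

**(N1)** its graph is open in $K\times X$, and each $N(x)$ is convex, invariant under multiplication by positive numbers, and does not contain $0$;

**(N2)** $x,z\in K$ and $z-x\in N(z)$ imply $z-x\in\operatorname{cl}N(x)$;

**(N3)** $K\cap(x+N(x))\ne\emptyset$ for all $x\in K$.

We shall often use that $P+\operatorname{cl}P\subseteq P$ for an open convex cone $P$. The category argument in the next proof is modelled on the usual proof of local boundedness of monotone operators.

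**LEMMA 2.1.** *Assume* (A1)–(A4) *and $K^*_{F,C}=\emptyset$. Then $K$ carries a descent field $N$ such that, for $x\in K$,*

$$y\in\operatorname{cl}F^-(x)\ \text{ or }\ x\in F^+(y)\quad\Longrightarrow\quad y-x\in\operatorname{cl}N(x).\tag{2}$$

*Proof.* If $S$ is open in $\Omega$, then $\operatorname{int}S=S\cap\operatorname{int}\Omega$ is dense in $S$. If $S$ is also convex, then $\operatorname{int}\operatorname{cl}S=\operatorname{int}S$.

For $x\in K$, let $P(x)=\{\tau(y-x)\mid\tau>0,\ y\in\operatorname{int}G^-(x)\}$. This is an open convex cone not containing $0$. Let $N$ be the mapping whose graph is the interior, in $K\times X$, of the graph of $P$. It satisfies (N1).

We first prove

$$\operatorname{int}F^-(x)\subseteq x+N(x)\qquad\forall x\in K.\tag{3}$$

The sets

$$S_m=\bigcap\{\operatorname{cl}G^-(x')\mid x'\in K,\ \|x'-x\|<1/m\}$$

are closed, convex and increasing in $m$. Let $U\subseteq F^-(x)$ be an open ball with centre $u$. By (A3) and the openness of the sets $F^+(y)$, each $v\in U$ satisfies $x+(v-x)/n\in S_m$ for some positive integers $n,m$. Baire's theorem gives $v\in U$ and $n,m$ with $x+(v-x)/n\in\operatorname{int}S_m$.

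Since $v'=2u-v\in U$, we may increase $m$ so that $x+(v'-x)/n'\in S_m$ for some $n'$. A convex combination of these two points gives

$$x+\tau(u-x)\in\operatorname{int}S_m,\qquad\tau=2/(n+n').$$

Hence, for $(x',h)\in K\times X$ near $(x,u-x)$, we have $x'+\tau h\in\operatorname{int}S_m\subseteq\operatorname{int}G^-(x')$. This proves (3), and with it the first case of (2).

Moving a point of $K\cap F^-(x)$ slightly towards a point of $K\cap\operatorname{int}\Omega$ gives a point of $K\cap\operatorname{int}F^-(x)$. So (N3) holds.

Next, suppose that $y\in\operatorname{cl}G^-(x')$ for all $x'\in K$ near $x$. We claim that $y-x\in\operatorname{cl}N(x)$. Take $h_0\in N(x)$ and $\varepsilon>0$. If $(x',h)$ is near $(x,y-x+\varepsilon h_0)$, then $h=y-x'+\varepsilon h'$ with $h'$ near $h_0$. Thus

$$h\in\operatorname{cl}P(x')+P(x')\subseteq P(x').$$

It follows that $y-x+\varepsilon h_0\in N(x)$, which proves the claim. By (A1) and (A3), the claim gives the second case of (2).

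Finally, let $x,z\in K$ and $z-x\in N(z)$. For $x'\in K$ near $x$ we have $z-x'\in P(z)$, so $z\in(x',y')$ for some $y'\in G^-(z)$. By (A4), $z\in\operatorname{cl}G^-(x')$. The claim now yields (N2). ∎

Besides the Eberlein–Šmulian theorem and Krein's theorem on closed convex hulls of weakly compact sets, we need the following known results.

**THEOREM 2.1.**

(a) (Fan [12]) *Let $Q$ be a nonempty compact convex set in a Hausdorff topological vector space. Suppose that $H(v)\subseteq Q$ is closed for each $v\in Q$, and that $\operatorname{conv}\{v_1,\dots,v_n\}\subseteq\bigcup_iH(v_i)$ for all $v_1,\dots,v_n\in Q$. Then $\bigcap_{v\in Q}H(v)\neq\emptyset$.*

(b) (Davis, Figiel, Johnson and Pełczyński [13]) *Every weakly compact subset of a Banach space lies in the image of the unit ball of a reflexive Banach space under an injective bounded linear operator.*

(c) (See [14, Chapter II].) *A separable reflexive Banach space has an equivalent norm whose square is continuously Fréchet differentiable.*

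(d) (Ekeland [15]) *Let $g\ge0$ be continuous on a nonempty complete metric space, and let $\alpha>0$. There is a point $m$ such that $g(m)-g(m')<\alpha\operatorname{dist}(m,m')$ for all $m'\ne m$.*

(e) (Stegall [16]) *Let $\psi$ be bounded and continuous on a nonempty bounded closed convex subset $Q$ of a reflexive Banach space. There are a continuous linear functional $\ell$ with $\|\ell\|\le1$ and a point $q\in Q$ such that every maximizing sequence of $\psi+\ell$ on $Q$ converges in norm to $q$.*

**LEMMA 2.2.** *Let $K$ be closed and carry a descent field $N$. Suppose that a weakly compact set $B\subseteq K$ meets $x+\operatorname{cl}N(x)$ for every $x\in K$. Then there is a descent field on some nonempty bounded closed convex subset of a separable reflexive Banach space.*

*Proof.* For $x\in K$ and positive integers $m,k$, call $(y,b)\in K\times B$ an *$(x,m,k)$-pair* if $\|y-b\|<1/k$ and $y-x'\in N(x')$ for all $x'\in K$ with $\|x'-x\|<1/m$.

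By countably many enlargements, construct a nonempty countable set $E=\{e_n\}\subseteq K$ with two properties. It is closed under rational convex combinations. It also contains both members of some $(x,m,k)$-pair whenever $x\in E$ and such a pair exists. Then $K_0=\operatorname{cl}E$ is separable, closed and convex.

Fix $x_0\in K_0$ and $k$. Move a point of $B\cap(x_0+\operatorname{cl}N(x_0))$ slightly towards a point of $K\cap(x_0+N(x_0))$. By (N1), this produces an $(x_0,m,k)$-pair for some $m$. It is an $(x,2m,k)$-pair for any $x\in E$ with $\|x-x_0\|<1/(2m)$. Consequently there are

$$y_k\in E\cap(x_0+N(x_0)),\qquad b_k\in E\cap B,\qquad\|y_k-b_k\|<1/k .$$

Any weak cluster point $b$ of $(b_k)$ lies in $B\cap K_0\cap(x_0+\operatorname{cl}N(x_0))$.

Put $B_0=\operatorname{cl}\operatorname{conv}(B\cap K_0)$, $\lambda_n=1/(n+n\|e_n\|)$, and

$$K_1=\operatorname{cl}\operatorname{conv}\bigcup_n\big((1-\lambda_n)B_0+\lambda_ne_n\big)\subseteq K_0 .$$

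Every sequence in this union has a weakly convergent subsequence, so $K_1$ is weakly compact. For $x_0\in K_1$, take $b$ and $y_1=e_n$ as above. Then $(1-\lambda_n)b+\lambda_ne_n\in K_1\cap(x_0+N(x_0))$. Hence $N$ restricts to a descent field on $K_1$.

Let $J\colon Z\to X$ be given by Theorem 2.1(b) for $K_1$. The set $K'=J^{-1}(K_1)$ is bounded, closed and convex. It is weakly homeomorphic to $K_1$, hence weakly separable. Replacing $Z$ by the closed span of $K'$, we may assume that $Z$ is separable.

The mapping $N'(z)=J^{-1}(N(Jz))$ satisfies (N1) and (N3) on $K'$. If $Jh\in\operatorname{cl}N(Jz)$ and $h_0\in N'(z)$, then $h+\varepsilon h_0\in N'(z)$ for all $\varepsilon>0$. So $h\in\operatorname{cl}N'(z)$, and (N2) is inherited too. ∎

## 3. EXISTENCE RESULTS FOR GVEP

Our main result is the following.

**THEOREM 3.1.** *Let $K$ be a nonempty weakly compact convex subset of a Banach space, and let* (A1)–(A4) *hold. Then $K^*_{F,C}\ne\emptyset$.*

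By Lemma 2.1, the theorem is an immediate consequence of the next statement.

**PROPOSITION 3.1.** *No nonempty weakly compact convex subset of a Banach space carries a descent field.*

We shall choose a minimal convex set in a suitable family and remove a small cap from it, as in Namioka and Asplund's proof of the Ryll-Nardzewski theorem [17]. The main difficulty is to show that a minimal set exists. The sets $R_r(c)$ below are suggested by the local Minty solutions of Aussel and Hadjisavvas [18], and the function $\psi$ is a familiar device of renorming theory [14].

*Proof.* Suppose that $N$ is a descent field on such a set $K$. Apply Lemma 2.2 with $B=K$, then Theorem 2.1(c), and rescale the norm. We may thus assume that $X$ is separable and reflexive, that $\varphi=\|\cdot\|^2$ is continuously Fréchet differentiable, and that $\operatorname{diam}K\le1$.

For $x,p,c\in K$ and $r>0$, put

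$$R(x)=K\cap(x+\operatorname{cl}N(x)),\qquad L(p)=\operatorname{cl}\{x\in K\mid p\notin R(x)\},$$

$$R_r(c)=\bigcap\{R(x)\mid x\in K,\ \|x-c\|<r\}=\{p\in K\mid\operatorname{dist}(c,L(p))\ge r\}.$$

The sets $R(x)$ and $R_r(c)$ are convex and weakly compact. The argument has six steps.

**(i)** *For $p\in K$, the set $L(p)$ contains $p$ and is star-shaped about $p$.*

Choose $u\in K$ with $u-p\in N(p)$. For small $t>0$, the point $x=p+t(u-p)$ satisfies $x-p\in N(x)$ by (N1). Since $0\notin N(x)$, it follows that $p\notin R(x)$. Hence $p\in L(p)$.

It remains to show that $z=(1-t)w+tp\in L(p)$ when $w\in K$, $p\notin R(w)$ and $0<t<1$. Suppose not. Choose $u\in K$ with $u-z\in N(z)$, and put

$$p_\varepsilon=(1-\varepsilon)p+\varepsilon u,\qquad z_\varepsilon=(1-t)w+tp_\varepsilon .$$

For small $\varepsilon>0$ we have $p-z_\varepsilon\in\operatorname{cl}N(z_\varepsilon)$ and $u-z_\varepsilon\in N(z_\varepsilon)$. Therefore $p_\varepsilon-z_\varepsilon\in N(z_\varepsilon)$. Both $p_\varepsilon-z_\varepsilon$ and $z_\varepsilon-w$ are positive multiples of $p_\varepsilon-w$, so (N2) gives $p_\varepsilon\in R(w)$. Letting $\varepsilon\to0$ gives $p\in R(w)$, a contradiction.

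**(ii)** *There are a dense sequence $(a_k)_{k\ge1}$ in $K$, points $y_k\in K$, and numbers $\theta_k\in(0,1]$ with the following properties, where $d_k(x)=\|x-a_k\|$. The balls $\{d_k<\theta_k\}$ cover $K$, and*

$$c+\lambda(y_k-c)\in R_{\lambda\theta_k}(c)\qquad\text{if }c\in K,\ d_k(c)\le\theta_k,\ 0<\lambda\le1.\tag{4}$$

Given $a\in K$, use (N1) and (N3) to choose $y\in K$ and $\theta\in(0,1]$ such that $y-a+e\in N(x)$ whenever $x\in K$, $\|x-a\|\le2\theta$ and $\|e\|\le2\theta$. If $c,x\in K$, $\|c-a\|\le\theta$ and $\|x-c\|<\lambda\theta$, then

$$c+\lambda(y-c)-x=\lambda\big(y-a+(a-c)+(c-x)/\lambda\big)\in N(x).$$

Countably many of the open balls with centre $a$ and radius $\theta$ cover $K$. Add a countable dense set to their centres.

**(iii)** *A family of rotund sets.*

Let $\psi=\sum_k2^{-k}d_k^2$. This function is convex and continuous on $K$, with values in $[0,1]$. Call a nonempty set $Q\subseteq K$ *admissible* if it is defined in $K$ by a family, possibly empty, of inequalities $\omega\le0$, where

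$$\omega=\psi+\ell+\text{const},\qquad\ell\in X^*,\ \|\ell\|\le1.$$

Admissible sets are convex and weakly compact. Each such $\omega$ has oscillation at most $2$ on $K$.

Let $Q$ be admissible, $c,p\in Q$, $y\in K$, $\lambda,\mu\in[0,1]$, and $u=c+\lambda(y-c)$. Then, for every $k$,

$$2\lambda\le2^{-k}\mu\,(d_k(p)-d_k(u))^2\quad\Longrightarrow\quad(1-\mu)u+\mu p\in Q.\tag{5}$$

Indeed, each defining function satisfies $\omega(u)\le2\lambda$ and $\omega(p)\le0$. Convexity of the functions $d_i$ and the identity

$$((1-\mu)\alpha+\mu\beta)^2=(1-\mu)\alpha^2+\mu\beta^2-\mu(1-\mu)(\alpha-\beta)^2$$

then give

$$\omega((1-\mu)u+\mu p)\le(1-\mu)\big[2\lambda-2^{-k}\mu(d_k(p)-d_k(u))^2\big].$$

For admissible $Q$, define

$$\rho_Q(c)=\sup_{p\in Q}\operatorname{dist}(c,L(p)).$$

Call $Q$ *regular* if, for every $k$ and every $s\in(0,\theta_k)$, the function $\rho_Q$ has a positive lower bound on $\{c\in Q\mid d_k(c)\le s\}$. By (4), $K$ is regular.

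**(iv)** *Put $M_k=16(2^k/\theta_k)^{1/2}$. Every regular set $Q$ satisfies*

$$\rho_Q(c)\ge M_k^{-2}(\theta_k-d_k(c))^2\qquad\text{if }c\in Q,\ d_k(c)<\theta_k.\tag{6}$$

The point of this estimate is that its right side does not depend on $Q$.

Fix $k$, omit it as a subscript, and put $\gamma=2^{-k}$. Suppose that (6) fails at $c_0$. Choose $r_0>\rho_Q(c_0)$ with $s:=d(c_0)+M\sqrt{r_0}<\theta$. Let $\mathcal M$ consist of the triples $(c,W,r)$ such that $c\in Q$, $W\subseteq K$ is nonempty and norm compact, $r\ge0$, and

$$W\cap L(p)\ne\emptyset\quad\forall p\in Q,\qquad\max_{w\in W}\|w-c\|\le r,\qquad d(c)+M\sqrt r\le s.\tag{7}$$

Metrize $\mathcal M$ by the sum of the distances between components, using the Hausdorff distance for $W$. The conditions (7) are preserved under limits, so $\mathcal M$ is complete.

Since $Q\cap R_{r_0}(c_0)=\emptyset$, weak compactness gives a finite set $W_0\subseteq K$ within distance $r_0$ of $c_0$ such that $Q\cap\bigcap_{w\in W_0}R(w)=\emptyset$. Thus $(c_0,W_0,r_0)\in\mathcal M$.

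By regularity, there is $\rho_0>0$ such that $r\ge\rho_Q(c)\ge\rho_0$ throughout $\mathcal M$. We shall show that, for each $(c,W,r)\in\mathcal M$, there are $t>0$ and $(c',W',r')\in\mathcal M$ with

$$r'=(1-t/2)r,\qquad\operatorname{dist}\big((c,W,r),(c',W',r')\big)\le4t.\tag{8}$$

This contradicts Theorem 2.1(d), applied to $g(c,W,r)=r$ and $\alpha=\rho_0/8$.

*Localization.* Fix $(c,W,r)\in\mathcal M$. By (7), $2r\le\theta$. Put

$$\lambda=2r/\theta,\qquad\varepsilon=(2\lambda/\gamma)^{1/2}=M\sqrt r/8,\qquad u=c+\lambda(y-c),$$

$$Q_0=\{p\in Q\mid d(p)\le d(c)+2\varepsilon\}.$$

The set $Q_0$ is convex, weakly compact, and contains $c$. By (4), $u\in R_{2r}(c)$. Also $d(u)\le d(c)+\lambda\le d(c)+\varepsilon$. We claim that

$$\text{every convex set that contains $u$ and meets $Q$ also meets $Q_0$.}\tag{9}$$

Let $p\in Q\setminus Q_0$ belong to such a set. Then $\Delta=d(p)-d(u)>\varepsilon$. For $\mu=\varepsilon/\Delta$ we have $\gamma\mu\Delta^2\ge\gamma\varepsilon^2=2\lambda$. By (5), the point $(1-\mu)u+\mu p$ lies in $Q$. The value of $d$ there is at most $d(u)+\varepsilon$, so the point lies in $Q_0$.

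*Choice of $t$.* Put $\eta=r^2/8$ and

$$\pi(e)=\max_{w\in W}|\langle\varphi'(w-c),e\rangle|.$$

The set $\varphi'(W-c)$ is norm compact, so $\pi$ is weakly continuous on bounded sets. By compactness of $W$ and continuity of $\varphi'$, we can choose $0<t<\min\{1/4,r\}$ such that, with $\tau=t/(1-t)$,

$$\varphi(w-c+\tau e)\le\varphi(w-c)+\tau\pi(e)+\tau\eta\qquad(w\in W,\ \|e\|\le1).$$

Multiply by $(1-t)^2$. For $w\in W$, $\|e\|\le1$ and $\pi(e)\le\eta$, we obtain

$$\|(1-t)(w-c)+te\|^2\le(1-t)^2r^2+2t\eta\le(1-3t/4)^2r^2.\tag{10}$$

*Application of Fan's lemma.* For $p\in Q_0$, choose $w_p\in W\cap L(p)$. By Step (i), there is $x_p\in K$ such that

$$p\notin R(x_p),\qquad\|x_p-(1-t)w_p-tp\|\le tr/4.\tag{11}$$

Choose a weakly closed weak neighbourhood $V_p$ of $p$ in $Q_0$ that misses $R(x_p)$ and satisfies $\pi(p-v)\le\eta$ for all $v\in V_p$. There is a finite set $I\subseteq Q_0$ with $Q_0=\bigcup_{p\in I}V_p$. For $v\in Q_0$, define the weakly closed set

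$$H(v)=\bigcup\{V_p\mid p\in I,\ v\notin R(x_p)\}.$$

Let $v\in\operatorname{conv}\{v_1,\dots,v_n\}$ with all $v_i\in Q_0$, and choose $p\in I$ with $v\in V_p$. The convex set $R(x_p)$ omits $v$, so it omits some $v_i$. Thus $v\in H(v_i)$.

Theorem 2.1(a) gives $\bar p\in\bigcap_{v\in Q_0}H(v)$. For the finite set $W_1=\{x_p\mid p\in I,\ \bar p\in V_p\}$, this means that

$$Q_0\cap\bigcap_{x\in W_1}R(x)=\emptyset.\tag{12}$$

*The new triple.* Put

$$c'=(1-t)c+t\bar p\in Q,\qquad W'=W_1\cup\big((1-t)W+t\bar p\big),\qquad r'=(1-t/2)r.$$

By (10) with $e=p-\bar p$, and by (11), each $x_p\in W_1$ satisfies $\|x_p-c'\|\le r'$. The remaining points of $W'$ lie within $(1-t)r$ of $c'$. This is the second condition in (7).

For $x\in W_1$ we have $\|x-c\|\le r'+t<2r$, so $u\in R(x)$. By (9) and (12), the convex set $\bigcap_{x\in W_1}R(x)$ misses all of $Q$. This gives the first condition in (7). The third follows from

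$$d(c')+M\sqrt{r'}\le d(c)+2t\varepsilon+(1-t/4)M\sqrt r=d(c)+M\sqrt r.$$

Finally, $\|c'-c\|\le t$, the Hausdorff distance between $W$ and $W'$ is at most $2t$, and $r-r'\le t$. This proves (8), and hence (6).

**(v)** *There is a minimal regular set.*

Let $(Q_\alpha)$ be a nonempty chain of regular sets. Its intersection $Q$ is nonempty by weak compactness, and is therefore admissible. Let $c\in Q$ with $d_k(c)<\theta_k$, and let $r>0$ be smaller than the right side of (6). By Step (iv), $R_r(c)$ meets every $Q_\alpha$. By weak compactness, it meets $Q$. Thus $Q$ satisfies (6) and is regular. Zorn's lemma applies.

**(vi)** *Every regular set $Q$ has a proper regular subset.*

Take $\ell$ and $q$ from Theorem 2.1(e), and put $\chi=\psi+\ell$. The balls in Step (ii) cover $K$, so $\rho_Q(q)>0$. Choose $p_0\in Q$ and $\sigma>0$ with $\operatorname{dist}(q,L(p_0))\ge6\sigma$. Step (i) gives $6\sigma\le\|p_0-q\|\le1$.

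Choose $j$ with $d_j(q)<\sigma$, and choose $\beta>0$ such that

$$\chi(x)\le\chi(q)-3\beta\qquad\text{if }x\in Q,\ \|x-q\|\ge\sigma.\tag{13}$$

The set

$$Q'=\{x\in Q\mid\chi(x)\le\chi(q)-\beta\}$$

contains $p_0$ and omits $q$. It is admissible, and we show that it is regular.

Fix $k$ and $s\in(0,\theta_k)$. Choose $r>0$ such that $\rho_Q>r$ on $Q\cap\{d_k\le s\}$, and put

$$\lambda=\min\{\sigma,\ \beta/2,\ 2^{-j-2}\sigma^2\}.$$

Let $c\in Q'$ with $d_k(c)\le s$, and take $p\in Q\cap R_r(c)$. If $p\in Q'$, then $\rho_{Q'}(c)\ge r$. If $\|c-q\|\le5\sigma$, then $\rho_{Q'}(c)\ge\operatorname{dist}(c,L(p_0))\ge\sigma$.

In the remaining case, $\|c-q\|>5\sigma$, and $\|p-q\|<\sigma$ by (13). Put $u=c+\lambda(y_k-c)$. Then $d_j(u)\ge3\sigma$ and $d_j(p)\le2\sigma$. Applying (5) with index $j$ and $\mu=1/2$ gives $(u+p)/2\in Q$. Moreover,

$$\chi(u)\le\chi(c)+2\lambda\le\chi(q)-2\beta,\qquad\chi(p)\le\chi(q),$$

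so $(u+p)/2\in Q'$. By (4) and convexity, this point also lies in $R_{\min\{r,\lambda\theta_k\}}(c)$.

In all cases $\rho_{Q'}(c)\ge\min\{r,\sigma,\lambda\theta_k\}$, a positive bound independent of $c$. Thus $Q'$ is regular.

Steps (v) and (vi) contradict each other. This proves Proposition 3.1 and Theorem 3.1. ∎

We turn to sets that need not be weakly compact. Call $F$ *weakly coercive* on $K$ if there is a weakly compact set $B\subseteq K$ such that, for each $x\in K\setminus B$, some $y\in B$ satisfies $x\in F^+(y)$ or $y\in\operatorname{cl}F^-(x)$. For closed $K$, this includes the $v$-coercivity of [3] in the weak topology, where $y$ cannot depend on $x$.

**THEOREM 3.2.** *Let $K$ be a nonempty closed convex subset of a Banach space. If* (A1)–(A4) *hold and $F$ is weakly coercive on $K$, then $K^*_{F,C}\neq\emptyset$.*

*Proof.* Otherwise Lemma 2.1 gives a descent field $N$. The set $B$ meets $x+\operatorname{cl}N(x)$ for $x\in K\setminus B$ by (2), and for $x\in B$ because $0\in\operatorname{cl}N(x)$. Lemma 2.2 then contradicts Proposition 3.1. ∎

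For a constant cone $C$, the ray property need not be assumed separately. Call $F$ *pseudomonotone* if, for all $x,y\in\Omega$,

$$F(y,x)\subseteq\operatorname{int}C\quad\Longrightarrow\quad F(x,y)\subseteq-\operatorname{int}C.$$

Call it *quasimonotone* if the same premise implies $F(x,y)\subseteq-C$. As in [3], *$u$-hemicontinuity* means upper semicontinuity along segments.

**THEOREM 3.3.** *Let $C(x)\equiv C$ and $K\cap\operatorname{int}\Omega\ne\emptyset$. Let $K$ be weakly compact, or let $K$ be closed and $F$ weakly coercive on $K$. Suppose that, for all $x,y\in\Omega$:*

(a) *$F(x,\cdot)$ is upper semicontinuous for the norm topology, and $F(\cdot,y)$ is $u$-hemicontinuous;*

(b) *$F^-(x)$ is convex and does not contain $x$;*

(c) *if $z\in(x,y)$ and $F(z,y)\subseteq-\operatorname{int}C$, then $F(z,x)\subseteq\operatorname{int}C$.*

*Suppose also that either $F$ is pseudomonotone, or $F$ is quasimonotone and*

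$$F(x,y)\subseteq-C,\quad u\in F^-(x)\quad\Longrightarrow\quad(y,u)\subseteq F^-(x).\tag{14}$$

*Then $K^*_{F,C}\ne\emptyset$.*

*Proof.* Assume that there is no solution, and take $G=F$, $D=C$. Conditions (a) and (b) give (A1) and (A2).

If $y\in F^-(x)$, hemicontinuity gives $y\in F^-(x+t(y-x))$ for small $t>0$. By (c), $F$ has the Minty property.

Let $x\in K\cap F^+(y)$. In the pseudomonotone case, $y\in F^-(x)$. In the quasimonotone case, (14) gives $y\in\operatorname{cl}F^-(x)$, because $F^-(x)\neq\emptyset$. So (A3) holds.

If $x,z\in K$, $y\in F^-(z)$ and $z\in(x,y)$, then $x\in F^+(z)$ by (c). Hence $z\in\operatorname{cl}F^-(x)$, which is (A4). Theorem 3.1 or Theorem 3.2 now gives a contradiction. ∎

For vector variational inequalities, all the convexity conditions hold automatically. Give the space $\mathcal L(X,Y)$ of continuous linear operators the topology of pointwise convergence.

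**COROLLARY 3.1.** *Let $K$ be weakly compact and $C(x)\equiv C$. Let $T$ assign to each $x\in\Omega$ a nonempty compact subset of $\mathcal L(X,Y)$, and let $F(x,y)=T(x)(y-x)$ be quasimonotone. Assume one of the following:*

(i) *$\Omega=K$, and $T$ is upper semicontinuous for the norm topology of $K$;*

(ii) *$K\cap\operatorname{int}\Omega\ne\emptyset$, and $T$ is upper semicontinuous on each segment in $\Omega$.*

*Then there is $\bar x\in K$ such that, for each $y\in K$, some $A\in T(\bar x)$ satisfies $A(y-\bar x)\notin-\operatorname{int}C$.*

*Proof.* We first show that if the restriction of $T$ to $S\subseteq\Omega$ is upper semicontinuous, then so is $(x,h)\mapsto T(x)h$ on $S\times X$. Let $(x_n,h_n)\to(x,h)$ in $S\times X$. The set $T(x)\cup\bigcup_nT(x_n)$ is compact, hence equicontinuous by the Banach–Steinhaus theorem. For each neighbourhood $V$ of $0$ in $Y$, we therefore eventually have

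$$T(x_n)h_n\subseteq T(x_n)h+V\subseteq T(x)h+V+V.$$

Since $T(x)h$ is compact, the assertion follows.

In case (ii), this gives condition (a) of Theorem 3.3. Conditions (b), (c) and (14) follow from linearity.

In case (i), suppose that there is no solution. Then $N(x)=\{h\mid T(x)h\subseteq-\operatorname{int}C\}$ satisfies (N1) and (N3). If $z-x\in N(z)$, quasimonotonicity gives $T(x)(z-x)\subseteq-C$. Hence $z-x+\varepsilon h\in N(x)$ for all $h\in N(x)$ and $\varepsilon>0$. So (N2) holds, contrary to Proposition 3.1. ∎

*Example 3.1.* The solution set need not be weakly closed. Let $X=Y=\mathbb R\times\ell_2$ with the Hilbert norm, and let $\Omega=K$ be the closed unit ball. Take $C=\{(s,v)\mid s\ge\|v\|\}$ and $F(x,y)=\{y-x\}$. Theorem 3.3 applies.

Let $(e_n)$ be the standard basis of $\ell_2$. The points $x_n=(-1,e_n)/\sqrt2$ are solutions, because $\langle-x_n,\cdot\rangle$ is nonnegative on $K-x_n$ and negative on $-\operatorname{int}C$. Their weak limit is interior to $K$ and is not a solution. Here the union of the sets (1) over $y\in K$ is $K\setminus K^*_{F,C}$, so they are not all weakly open.

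*Example 3.2.* Assumption (A4) cannot be dropped from Theorem 3.1. Let $X=Y=\ell_2$, and let $\Omega=K$ be the closed unit ball. Consider the classical continuous mapping of Kakutani type

$$f(x)=\big((1-\|x\|^2)^{1/2},x_1,x_2,\dots\big),$$

which sends $K$ into itself and has no fixed point. Put

$$F(x,y)=G(x,y)=\{y-x\},\qquad C(x)=D(x)=\{v\mid\langle x-f(x),v\rangle\ge0\}.$$

Both $y\in F^-(x)$ and $x\in F^+(y)$ mean that $\langle x-f(x),y-x\rangle<0$. Thus (A1)–(A3) hold. There is no solution, since $f(x)\in F^-(x)$ for all $x\in K$.

*Remark 3.1.* Weak compactness cannot be replaced by boundedness. If $K$ is bounded, closed and convex but not weakly compact, James's theorem gives $\ell\in X^*$ with no minimum on $K$. Then $F(x,y)=\{\ell(y-x)\}$, with $\Omega=X$ and $C=[0,\infty)$, gives an unsolvable problem.

*Remark 3.2.* (i) Theorems 3.1 and 3.2 correspond to [3, Theorems 3.1 and 3.2], with the convexity assumption in the form given in [3, Remark 3.1(i)]. Condition (c) of Theorem 3.3 is the consequence of explicit quasiconvexity used in that paper. For a constant cone, the $C_x$-quasiconvexity of $F$ in the sense of [3] would make the complements of the sets (1) convex. We do not impose it, since it excludes even $F(x,y)=\{y-x\}$ on $\mathbb R^2$ with $C=\mathbb R^2_+$.

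(ii) Corollary 3.1 requires neither complete continuity of the operators in $T(x)$, nor weak closedness of $Y\setminus(-\operatorname{int}C)$, nor generalized monotonicity of any selection or scalarization; compare [8–10]. Its scalar single-valued case is contained in [18].

(iii) Our theorems do not contain every case of [3, Theorem 3.1]. That result allows general topological vector spaces and, given openness of the sets (1) in the topology of compactness, needs no interior point, no openness of $F^-(x)$ or $G^-(x)$, and no ray property. We do not know whether the assumption $K\cap\operatorname{int}\Omega\ne\emptyset$ can be removed from Theorem 3.3.

## REFERENCES

1. E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student* **63** (1994), 123–145.
2. M. Bianchi, N. Hadjisavvas, and S. Schaible, Vector equilibrium problems with generalized monotone bifunctions, *J. Optim. Theory Appl.* **92** (1997), 527–542.
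3. I. V. Konnov and J. C. Yao, Existence of solutions for generalized vector equilibrium problems, *J. Math. Anal. Appl.* **233** (1999), 328–335.
4. Q. H. Ansari, I. V. Konnov, and J. C. Yao, On generalized vector equilibrium problems, *Nonlinear Anal.* **47** (2001), 543–554.
5. M. Fakhar and J. Zafarani, Generalized vector equilibrium problems for pseudomonotone multivalued bifunctions, *J. Optim. Theory Appl.* **126** (2005), 109–124.
6. A. P. Farajzadeh, A. Amini-Harandi, and D. O'Regan, Existence results for generalized vector equilibrium problems with multivalued mappings via KKM theory, *Abstr. Appl. Anal.* (2008), Article ID 968478.
7. S. László, Vector equilibrium problems on dense sets, arXiv:1502.00174.
8. S. J. Yu and J. C. Yao, On vector variational inequalities, *J. Optim. Theory Appl.* **89** (1996), 749–769.
9. A. Daniilidis and N. Hadjisavvas, Existence theorems for vector variational inequalities, *Bull. Austral. Math. Soc.* **54** (1996), 473–481.
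10. I. V. Konnov and J. C. Yao, On the generalized vector variational inequality problem, *J. Math. Anal. Appl.* **206** (1997), 42–58.
11. J. Rieger and T. Weth, On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces, arXiv:1501.00380.
12. K. Fan, A generalization of Tychonoff's fixed point theorem, *Math. Ann.* **142** (1961), 305–310.
13. W. J. Davis, T. Figiel, W. B. Johnson, and A. Pełczyński, Factoring weakly compact operators, *J. Funct. Anal.* **17** (1974), 311–327.
14. R. Deville, G. Godefroy, and V. Zizler, "Smoothness and Renormings in Banach Spaces," Longman, Harlow, 1993.
15. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* **47** (1974), 324–353.
16. C. Stegall, Optimization of functions on certain subsets of Banach spaces, *Math. Ann.* **236** (1978), 171–176.
17. I. Namioka and E. Asplund, A geometric proof of Ryll-Nardzewski's fixed point theorem, *Bull. Amer. Math. Soc.* **73** (1967), 443–445.
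18. D. Aussel and N. Hadjisavvas, On quasimonotone variational inequalities, *J. Optim. Theory Appl.* **121** (2004), 445–450.
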